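# Matchmaking Is Exponentially Faster than Ranking, under Transitivity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to pair $N$ players of unknown strengths into balanced games, when each round is a perfect matching and only noisy wins and losses are observed. The existing method ranks the players first, assuming strong stochastic transitivity and a triangle inequality. Without the latter, even PAC ranking takes $\Omega(N)$ rounds. We show that matchmaking escapes this barrier. Under moderate stochastic transitivity alone, and for every bounded cost that increases with the skill gap, $\tilde O(1/(\eta\gamma^2))$ rounds suffice to come within $\eta$ of the optimal cost per player, with gaps resolved to precision $\gamma$. The dependence on $N$ is polylogarithmic. When the cost of a game is its skill gap and $N\ge1/\eta$, the optimal number of rounds is $\eta^{-2}$ under strong transitivity, $\eta^{-3}$ under moderate transitivity and $N\eta^{-2}$ under weak transitivity. For the 0/1 cost we also determine the minimax regret. All these rates are tight up to logarithmic factors.

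## 1. Introduction

**Background and motivation:** A game platform estimates the strength of its players largely in order to offer them balanced games (Herbrich et al., 2006). El Ferchichi, Lerasle and Perchet (2024) formalized this task under the constraint that nobody sits out a round. Their algorithm sorts the players, estimates the gaps between neighbours, and pairs the neighbours whose gap is small. It applies to a 0/1 cost, and it assumes both strong stochastic transitivity and the stochastic triangle inequality.

These assumptions come from sorting. If the triangle inequality is dropped, PAC ranking requires a constant fraction of a full round-robin tournament (Falahatgar et al., 2017). Is learning to pair the players then equally hard? We show that it is exponentially easier, provided a small excess cost per player is tolerated. We also determine its complexity under each of the three classical forms of stochastic transitivity.

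**Model and notations:** The number $N\ge4$ of players is even, and $L=\lceil\log_2N\rceil$. Player $u$ beats $v$ with unknown probability $\frac12+\varepsilon(u,v)$, where $\varepsilon(v,u)=-\varepsilon(u,v)$. Games are independent. The *gap* of a pair is $d(u,v)=|\varepsilon(u,v)|$. For $\tau\ge0$ we write $u\succ_\tau v$ if $\varepsilon(u,v)>\tau$. Each of the following assumptions implies the next.

**Assumption 1.1. Strong Stochastic Transitivity (SST).** There is a ranking such that $\varepsilon(u,v)\ge0$ when $u$ is above $v$, and $\varepsilon(u,z)\ge\max\{\varepsilon(u,v),\varepsilon(v,z)\}$ when $u$ is above $v$ and $v$ is above $z$.

**Assumption 1.2. Moderate Stochastic Transitivity (MST).** The relation $\succ_\tau$ is transitive for every $\tau\ge0$. Equivalently, $\varepsilon(u,z)\ge\min\{\varepsilon(u,v),\varepsilon(v,z)\}$ whenever this minimum is positive.

**Assumption 1.3. Weak Stochastic Transitivity (WST).** The relation $\succ_0$ is transitive.

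The stochastic triangle inequality (STI) asks that $\varepsilon(u,z)\le\varepsilon(u,v)+\varepsilon(v,z)$ along the ranking. We never assume it.

**Example. Players with styles.** Give each player a strength $\theta_u$, and let $\rho$ be a metric measuring differences of style. Set $\varepsilon(u,v)=F\big((\theta_u-\theta_v)/\rho(u,v)\big)$, with $F$ odd and increasing. This model satisfies MST (Halff, 1976), but in general neither SST nor STI.

**Matching cost:** Fix a known nondecreasing function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$. A pair costs $c(u,v)=\varphi(d(u,v))$. A perfect matching $M$ costs $C_M=\sum_{e\in M}c(e)$, and $C^*=\min_MC_M$. Two cases are of special interest:

- the *threshold cost* $\varphi(x)=\mathbb 1\{x>\varepsilon^*\}$ of El Ferchichi et al. (2024);
- the *linear cost*, $\varphi(x)=x$ on $[0,1/2]$.

**Problem statement and objectives:** In round $t$ the algorithm chooses a perfect matching $M_t$ and sees who wins its $N/2$ games. With probability at least $1-\delta$, it must return a perfect matching $M$ that is *$(\eta,\gamma)$-optimal*, meaning that

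$$\sum_{e\in M}\varphi\big(d(e)-\gamma\big)\le C^*+\eta N .$$

We say *$\eta$-optimal* when this holds with $\gamma=0$. The tolerance $\gamma$ is only needed when $\varphi$ is steep. If $\varphi$ is 1-Lipschitz, an $(\eta/2,\eta)$-optimal matching is $\eta$-optimal. For the threshold cost, we say that an instance has *margin* $\gamma$ if no gap lies in $(\varepsilon^*,\varepsilon^*+\gamma]$. On such instances $(\eta,\gamma)$-optimal and $\eta$-optimal mean the same thing.

We also consider the regret $R_T=\sum_{t\le T}(C_{M_t}-C^*)$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, $T$, $1/\eta$ and $1/\delta$.

**Main results:** There are three contributions.

The first is an algorithm that works under MST for every cost $\varphi$ (Theorem 3.4). It finds an $(\eta,\gamma)$-optimal matching in

$$O\!\left(\frac{\log^4N\,\log^4(2/\eta)\,\log(N/\delta)}{\eta\,\gamma^2}\right)$$

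rounds. It uses no internal randomness and no AKS network, and the bound involves no gap between adjacent players.

The second is a faster algorithm for Lipschitz costs under SST (Theorem 3.6), together with matching lower bounds (Theorem 3.7). For $N\ge1/\eta$, the optimal numbers of rounds are as follows.

| Assumption | PAC ranking (known) | $\eta$-optimal matching, threshold cost with margin $\gamma$ | $\eta$-optimal matching, linear cost |
|---|---|---|---|
| SST | $\Omega(N)$ | $\tilde\Theta\big(1/(\eta\gamma^2)\big)$ | $\tilde\Theta(1/\eta^2)$ |
| MST | $\Omega(N)$ | $\tilde\Theta\big(1/(\eta\gamma^2)\big)$ | $\tilde\Theta(1/\eta^3)$ |
| WST | $\Omega(N)$ | $\tilde\Theta(N/\gamma^2)$ | $\tilde\Theta(N/\eta^2)$ |

The third is the minimax regret for the threshold cost with margin $\gamma$ (Theorem 3.8). Under SST or MST, it is $\tilde\Theta\big(\min\{NT,\;N\sqrt T/\gamma,\;N^2/\gamma^2\}\big)$.

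### 1.1. Related works

**Active ranking and matchmaking.** The closest work is El Ferchichi et al. (2024), from which we take the model. Under SST and STI, their ranking phase lasts $\tilde O(1/\min_i\Delta_i^2)$ rounds, where the $\Delta_i$ are the gaps between adjacent players. They then find an exactly optimal matching for the threshold cost. Theorem 3.7 shows that exact optimality takes $\Omega(N)$ rounds without STI, so the slack $\eta N$ cannot be removed from our results.

Under SST alone, ordering all pairs of gap above $1/4$, with success probability $7/8$, takes $\Omega(N^2)$ games (Falahatgar et al., 2017, Theorem 7). This gives the ranking column of the table. Under SST and STI, Falahatgar et al. (2018) estimate all win probabilities to precision $\eta$ with $\tilde O(N/\eta^3)$ sequential games, which yields an $O(\eta)$-optimal matching for the linear cost. Theorem 3.6 saves a factor $1/\eta$, drops STI, and respects the matching constraint. Active seriation (Cheshire & Issartel, 2026) concerns matrices with the same monotonicity as SST gaps, but its goal is to recover the order.

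**Combinatorial bandits.** Generic semi-bandit methods (Kveton et al., 2015) treat the $\binom N2$ pairs separately, so they explore for $\Omega(N)$ rounds. Sentenac et al. (2021) obtain better bounds for matchings whose reward matrix has rank one. We assume no parametric form.

**Sorting partial orders.** Faigle & Turán (1988) and Daskalakis et al. (2011) sort partial orders of small width using chain decompositions. We borrow their binary searches along chains, and the mergesort scheme of the latter paper. Our merging step adapts the bitonic split of Batcher (1968). The orders $\succ_\tau$ may have width $\Omega(N)$, so they cannot be sorted within our budget. Maximum matchings in incomparability graphs can be computed in time linear in the number of vertices and edges (Mertzios et al., 2018), but that algorithm reads the whole graph.

### 1.2. Organization of the paper

Section 2 builds the sub-protocols that learn parts of the orders $\succ_\tau$. Section 3 combines them across scales to find a near-optimal matching, and then treats optimality and regret. Appendix A discusses the assumptions, and Appendix B contains the longer proofs.

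## 2. Pools and chains

We assume MST throughout this section.

### 2.1. Pairing neighbours is not enough

Under MST, even the true ranking can be a poor guide. Suppose that the gaps among the best $N/2$ players all equal $1/4$, and that every other gap equals a tiny $\zeta>0$. This instance satisfies MST. For the linear cost, pairing neighbours costs about $N/16$. Pairing each strong player with a weak one costs $\zeta N/2$.

We therefore use two other structures. A *pool* is a set of players whose mutual gaps are known to be below some bound. Any even subset of a pool can be paired without further exploration. A *$\tau$-chain* is a sequence in which every player is $\succ_\tau$ all later ones. A chain supports binary search.

By the theorem of Dilworth (1950), a finite partial order with no $k$ pairwise incomparable elements can be partitioned into at most $k-1$ chains. So once all pools of size $k$ have been removed, few chains remain.

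### 2.2. Measurements and labels

Fix a precision $\sigma>0$. To *measure* a pair is to play it $\beta=\lceil2\sigma^{-2}\ln(N^2/\delta)\rceil$ times and store the empirical advantage $\hat\varepsilon$. A stored value is reused if the pair is requested again. By Hoeffding's inequality and a union bound over the pairs, with probability at least $1-\delta$,

$$|\hat\varepsilon(u,v)-\varepsilon(u,v)|\le\sigma/2\quad\text{for every measured pair.}\tag{1}$$

We analyse all algorithms on this event. Outside it, an algorithm that meets a contradiction or exceeds its stated budget stops and returns any matching.

A *step* measures a family of disjoint pairs, and lasts $\beta$ rounds. The remaining players are paired arbitrarily and their results are ignored. By greedy edge colouring, any multigraph of maximum degree $D$ can be measured in $2D$ steps.

A *label at level $\theta\ge0$* for an ordered pair $(u,v)$ is a true statement of one of the following two forms:

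$$\textit{high}:\ \varepsilon(u,v)>\theta,\qquad\qquad\textit{low}:\ \varepsilon(u,v)\le\theta+\sigma .$$

When both are true, either may be given. To *test* $(u,v)$, we measure it and answer high if $\hat\varepsilon(u,v)>\theta+\sigma/2$, and low otherwise. The answer is a label by (1). A pair labelled low in both directions has gap at most $\theta+\sigma$.

**Lemma 2.1.** *Write $u\succeq v$ if $u=v$ or $u\succ_{\theta+\sigma}v$. Let $u'\succeq u$ and $v\succeq v'$. If $(u,v)$ is labelled high, then $(u',v')$ may be labelled high. If $(u',v')$ is labelled low, then $(u,v)$ may be labelled low.*

*Proof.* The first claim follows from the transitivity of $\succ_\theta$. For the second, $u\succ_{\theta+\sigma}v$ would imply $u'\succ_{\theta+\sigma}v'$. □

### 2.3. Three sub-protocols

The following lemmas are proved in Appendices B.1 to B.3.

**Lemma 2.2 (MERGE).** *Let $A$ and $B$ be disjoint $(\theta+\sigma)$-chains. All pairs of $A\times B$ can be labelled at level $\theta$ in $L$ steps, using only players of $A\cup B$.*

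**Lemma 2.3 (COVER).** *Let $U\subseteq[N]$, $k\ge2$ and $\tau\ge0$. In $4kL^2$ steps, COVER$(U,k,\tau)$ partitions $U$ into pools of exactly $k$ players and at most $k-1$ $\tau$-chains. Every gap inside a pool is at most $\tau+L\sigma$.*

We next want to locate every player along every chain. This cannot always be done quickly, because all $N$ players may need to meet the same few opponents. We therefore give up on the opponents that are requested too often.

**Lemma 2.4 (LOCATE).** *Consider at most $J$ chains, not necessarily disjoint, the $j$-th being a $(\theta_j+\sigma)$-chain. Let $\Lambda\ge2J$ be an integer. In $4L\Lambda$ steps, LOCATE does the following.*

1. *It declares at most $2JLN/\Lambda$ players* busy*, all of them members of the chains.*
2. *It labels $(x,v)$ and $(v,x)$ at level $\theta_j$, for every $j$, every non-busy $v$ in chain $j$, and every player $x\ne v$.*

## 3. Cost estimation and regret

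### 3.1. Summaries

Our algorithms keep a symmetric table $\hat c$ of estimated costs. Its entries start at 1 and can only decrease: to *lower* an entry to $a$ is to replace it by the minimum of its value and $a$. The table is *$\gamma$-sound* if $\hat c(e)\ge\varphi(d(e)-\gamma)$ for every pair $e$. The output is a perfect matching of minimum $\hat c$-cost.

Many entries of $\hat c$ will stay far too large. The next definition describes what we need in place of accuracy.

**Definition 3.1.** An *$(m,\alpha)$-summary* of $\hat c$ is a partition of the players into at most $m+1$ groups, together with a price $\pi(Q)$ for each group $Q$. Writing $\pi(u)$ for the price of the group of $u$, we require:

(a) $\hat c(u,v)\le\pi(Q)$ for all distinct $u,v\in Q$;

(b) if $u\neq v$ and neither is alone in its group, then

$$\min\Big\{\hat c(u,v),\ \frac{\pi(u)+\pi(v)}2\Big\}\le c(u,v)+\alpha .$$

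Thus either a pair is priced nearly correctly, or its two players would do about as well inside their own groups. A summary remains valid when entries of $\hat c$ are lowered.

The key lemma says that the error of each summary is paid only on the pairs left over by the previous one. Its proof applies the classical cycle-cancelling argument for transportation problems once per summary.

**Lemma 3.2.** *Suppose that $\hat c$ has an $(m_s,\alpha_s)$-summary for each $s=1,\dots,S$, and let $m_0\ge N/2$. Then some perfect matching has $\hat c$-cost at most*

$$C^*+\sum_{s=1}^Sm_{s-1}\alpha_s+m_S .$$

*Proof.* We transform an optimal matching in $S$ phases. Each pair of the current matching is either *pending* or *settled*, and initially all are pending. Let $\Phi$ be the $c$-cost of the pending pairs plus the $\hat c$-cost of the settled pairs, so that $\Phi=C^*$ at the start.

Suppose that at most $m_{s-1}$ pairs are pending when phase $s$ begins. First settle every pending pair with $\hat c\le c+\alpha_s$. Then regard the remaining pending pairs as the edges of a multigraph whose vertices are the groups of the $s$-th summary.

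Suppose this multigraph has a cycle, where loops and double edges count as cycles. Pending pairs are disjoint, so the cycle covers exactly two players in each group it visits. In particular none of these groups is a singleton. Remove the pairs of the cycle, and in each visited group join the two freed players into a settled pair. By (a) and then (b), the $\hat c$-cost of the new pairs is at most

$$\sum_{Q\text{ visited}}\pi(Q)=\sum_{\{u,v\}\in\text{cycle}}\frac{\pi(u)+\pi(v)}2\le\sum_{\{u,v\}\in\text{cycle}}\big(c(u,v)+\alpha_s\big).$$

Repeat until the multigraph is a forest. It then has at most $m_s$ edges.

Each pair that stopped being pending increased $\Phi$ by at most $\alpha_s$. So the phase adds at most $m_{s-1}\alpha_s$ to $\Phi$. After phase $S$, at most $m_S$ pairs are pending, and each has $\hat c\le1$. □

### 3.2. Arbitrary costs under MST

Using pools of size $1/\eta$ at each of $1/\eta$ cost levels would take about $1/\eta^2$ steps. Lemma 3.2 lets us use pools of size $w$ with only about $1/(\eta w)$ levels, for each dyadic $w$.

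Set $\sigma=\gamma/(L+2)$. For an integer $K\ge1$ and $1\le i\le K$, let

$$t_i=\sup\{x\in[0,\tfrac12]:\varphi(x)\le i/K\},$$

so that $t_K=\frac12$. By monotonicity of $\varphi$, every $d\in[0,\frac12]$ satisfies

$$d<t_i+\gamma\ \Longrightarrow\ \varphi(d-\gamma)\le i/K,\tag{2}$$

$$i=\min\{j:d\le t_j\}\ \Longrightarrow\ i/K\le\varphi(d)+1/K .\tag{3}$$

Algorithm 1 processes the busy players again, with pools of half the size. There are then half as many chains to search, and the bound on the number of busy players is halved too.

**Algorithm 1** SUMMARIZE$(w,K)$, for $w=2^s$ with $s\geq1$

```
1: X ← [N]
2: for k = w, w/2, …, 2 do                          (one "pass")
3:     U_0 ← X
4:     for i = 1, …, K−1 do
5:         run COVER(U_{i−1}, k, t_i + σ); let U_i be the union of its chains
6:         give each of its pools the price i/K, and lower ĉ to i/K inside it
7:     run LOCATE on all chains of this pass, those of U_i at level t_i,
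           with J = kK and Λ = 4wKL
8:     for each i < K and each non-busy v in U_i, lower ĉ(x,v) to i/K
           whenever (x,v) and (v,x) were both labelled low at level t_i
9:     X ← the players declared busy in line 7
```

**Lemma 3.3.** *Under MST, SUMMARIZE$(w,K)$ takes at most $20\,swKL^2$ steps and keeps $\hat c$ $\gamma$-sound. Afterwards $\hat c$ has an $\big((s+1)N/w,\ 1/K\big)$-summary.*

*Proof.* There are $s$ passes, and each takes at most $4kKL^2+16wKL^2\le20wKL^2$ steps. A pair whose entry is lowered to $i/K$ has gap at most $t_i+(L+1)\sigma<t_i+\gamma$. Soundness follows from (2).

The pass with parameter $k$ starts with $|X|\le Nk/w$. This is clear for $k=w$. By Lemma 2.4, that pass leaves at most $2kKLN/\Lambda=Nk/(2w)$ busy players, all in $X$, which gives the claim for the next pass. Hence each pass creates at most $N/w$ pools, and the final set $X$ has at most $N/w$ players.

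Every player outside the final $X$ leaves $X$ in exactly one pass. In that pass it belongs either to a pool or to $U_{K-1}$. We form the groups as follows.

- For each pool, its members that leave $X$ in that pass form a group, with the price of the pool.
- The players that leave $X$ while in $U_{K-1}$, over all passes, form one group of price 1.
- Each player of the final $X$ forms a group alone, with an arbitrary price.

There are at most $sN/w+1+N/w$ groups, and (a) holds.

To check (b), take $u\ne v$ outside the final $X$, and let $i$ be the least index with $d(u,v)\le t_i$. If both $\pi(u)$ and $\pi(v)$ are at most $i/K$, then (3) gives (b).

Otherwise, say $\pi(v)>i/K$. Then $i\le K-1$. In the pass where $v$ leaves $X$, it belongs to $U_i$ and is not busy. So $(u,v)$ and $(v,u)$ are labelled at level $t_i$. Neither label can be high, because $d(u,v)\le t_i$. Line 8 therefore ensures $\hat c(u,v)\le i/K$, and (3) again gives (b). □

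**Theorem 3.4.** *Assume MST. Let $\varphi$ be any cost function, and let $\eta,\gamma,\delta\in(0,1)$. There is an algorithm that returns an $(\eta,\gamma)$-optimal matching with probability at least $1-\delta$, after*

$$O\!\left(\frac{\log^4N\,\log^4(2/\eta)\,\log(N/\delta)}{\eta\,\gamma^2}\right)\ \text{rounds.}$$

*Proof.* Let $S$ be the least positive integer with $(S+1)^2\le\eta2^S$, and set $W=2^S$. Then $S=O(\log(2/\eta))$ and $W=O(S^2/\eta)$. Run SUMMARIZE$(2^s,W/2^s)$ for $s=1,\dots,S$ on a common table $\hat c$. Return a perfect matching $\hat M$ of minimum $\hat c$-cost.

Apply Lemma 3.2 with $m_s=(s+1)N/2^s$ and $\alpha_s=2^s/W$. Together with soundness, it gives

$$\sum_{e\in\hat M}\varphi(d(e)-\gamma)\le C^*+\sum_{s=1}^S\frac{2sN}W+\frac{(S+1)N}W=C^*+\frac{(S+1)^2N}W\le C^*+\eta N .$$

There are at most $20S^2WL^2$ steps, each lasting $O(L^2\gamma^{-2}\log(N/\delta))$ rounds. □

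Given the thresholds $t_i$, the computation between steps takes time polynomial in $N$ and $1/\eta$.

### 3.3. Lipschitz costs under SST

For Lipschitz costs, Theorem 3.4 gives $\tilde O(\eta^{-3})$ rounds. Under SST, a pair costs at least as much as any pair ranked between its two players. This leaves each player with only logarithmically many groups worth meeting, and removes the loop over cost levels. The next lemma is proved in Appendix B.4.

**Lemma 3.5.** *Assume SST, and let $\varphi$ be 1-Lipschitz. Let $w\ge2$ be an integer, $\alpha\in(0,1]$ and $\sigma=\alpha/(L+2)$. There is a procedure that takes $O\big(w^2(L^2+\log(2/\alpha))\big)$ steps and keeps $\hat c$ $0$-sound, after which $\hat c$ has a $(3N/w,\,2\alpha)$-summary.*

**Theorem 3.6.** *Assume SST, let $\varphi$ be 1-Lipschitz, and let $\eta,\delta\in(0,1)$. There is an algorithm that returns an $\eta$-optimal matching with probability at least $1-\delta$, after*

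$$O\!\left(\frac{\log^4N\,\log^4(2/\eta)\,\log\big(N/(\eta\delta)\big)}{\eta^2}\right)\ \text{rounds.}$$

*Proof.* Let $S$ be the least positive integer with $15S\le\eta2^S$, and set $W=2^S=O(S/\eta)$. For $s=1,\dots,S$, apply Lemma 3.5 with $w=2^s$ and $\alpha=w/W$. Use a common table $\hat c$, and fresh measurements with failure probability $\delta/S$ for each $s$. By Lemma 3.2 and soundness, a matching of minimum $\hat c$-cost has true cost at most

$$C^*+\sum_{s=1}^S\frac{3N}{2^{s-1}}\cdot\frac{2^{s+1}}W+\frac{3N}W=C^*+\frac{(12S+3)N}W\le C^*+\eta N .$$

Scale $s$ uses $O(w^2(L^2+S))$ steps, each lasting $O\big(L^2(W/w)^2\log(NS/\delta)\big)$ rounds. The factors $w^2$ cancel, and summing over $s$ gives the bound. □

### 3.4. Wrapping up and minimax optimality

With no assumption at all, a round-robin tournament measures every pair in $N-1$ steps. Take $\sigma=\gamma$ and $\hat c=\varphi(|\hat\varepsilon|-\sigma/2)$, so that $\varphi(d-\gamma)\le\hat c\le c$. This gives a $(0,\gamma)$-optimal matching in $O(N\gamma^{-2}\log(N/\delta))$ rounds.

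The next theorem shows that this bound and Theorems 3.4 and 3.6 are together optimal up to logarithmic factors. It is proved in Appendix B.5.

**Theorem 3.7.** *Let $N\ge32$ and $0<\eta\le2^{-11}$, and let $\varepsilon^*,\gamma>0$ satisfy $\varepsilon^*+2\gamma\le1/4$. Suppose that a possibly randomized algorithm stops within $T$ rounds, and returns an $\eta$-optimal matching with probability at least $3/4$ on every instance of the stated class.*

1. *For the threshold cost with margin $\gamma$, we have $T=\Omega(\min\{1/\eta,N\}/\gamma^2)$ under SST, and $T=\Omega(N/\gamma^2)$ under WST.*
2. *For the linear cost, we have $T=\Omega(1/\eta^2)$ under SST, $T=\Omega(\min\{1/\eta,N\}/\eta^2)$ under MST, and $T=\Omega(N/\eta^2)$ under WST.*

For the threshold cost, exploring first and then committing is also optimal for regret.

**Theorem 3.8.** *Let $N,\varepsilon^*,\gamma$ be as in Theorem 3.7, with $\gamma$ and the horizon $T$ known. For the threshold cost with margin $\gamma$, under either SST or MST,*

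$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E R_T=\tilde\Theta\left(\min\Big\{NT,\ \frac{N\sqrt T}\gamma,\ \frac{N^2}{\gamma^2}\Big\}\right).$$

*Proof.* The upper bound $NT$ is trivial. If $T>\gamma^{-2}$, run the algorithm of Theorem 3.4 with $\eta=1/(\gamma\sqrt T)$ and $\delta=1/(2T)$, then repeat its output. The expected regret is at most

$$\tilde O\big(N/(\eta\gamma^2)\big)+\eta NT+\delta NT=\tilde O(N\sqrt T/\gamma).$$

Exploring by a round-robin tournament gives $\tilde O(N^2/\gamma^2)$ in the same way. The lower bound is proved in Appendix B.6. □

## 4. Conclusion and future work

Moderate transitivity is enough to pair $N$ players almost optimally in polylogarithmically many rounds, although PAC ranking takes $\Omega(N)$ rounds even under strong transitivity. Weak transitivity is not enough.

Two questions remain open. Our logarithmic factors are large, and a practical algorithm would need to reduce them. Also, we have determined the regret only for the threshold cost. For the linear cost, exploring and then committing gives $\tilde O(NT^{2/3})$ under SST and $\tilde O(NT^{3/4})$ under MST, and we do not claim that these rates are optimal.

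## A. Discussion of the assumptions

**Only costly gaps need to be transitive.** The proof of Theorem 3.4 uses the transitivity of $\succ_\tau$ only for $\tau\in[t_i,t_i+\gamma)$ with $i<K$. For the threshold cost, all these $t_i$ equal $\varepsilon^*$. With margin $\gamma$, it is therefore enough that the single relation $\succ_{\varepsilon^*}$ be transitive. Balanced games may form arbitrary cycles, so that no ranking exists. The upper bounds of Theorems 3.4 and 3.8 still hold.

**Noiseless partial orders.** Any partial order defines an MST instance with $\varepsilon\in\{0,\pm\frac12\}$. If a query reveals $\varepsilon(u,v)$ exactly, a step takes one round. The algorithm of Theorem 3.4 then finds a matching of incomparable pairs whose size is within $\eta N$ of the maximum. It makes $O(\eta^{-1}N\log^2N\log^4(2/\eta))$ deterministic queries, whatever the width of the order.

**Ties.** Our lower-bound instances contain pairs with gap 0. This is only for convenience. Replace each gap $d$ by $\max\{d,\zeta\}$, oriented along a compatible ranking (for SST, the ranking in Assumption 1.1). This preserves the assumption in question. As $\zeta\to0$, the costs and the law of any $T$-round run converge to the original ones. So the lower bounds also hold without ties.

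## B. Omitted proofs

### B.1. Proof of Lemma 2.2

Write $A=(a_1,\dots,a_m)$ and $B=(b_1,\dots,b_n)$, strongest first. There is nothing to do if a chain is empty. Otherwise let

$$h=\lfloor(m+n)/2\rfloor,\qquad i_0=\max\{0,h-n\},\qquad i_1=\min\{m,h\}.$$

In one step, test the disjoint pairs $(a_i,b_{h+1-i})$ for $i_0<i\le i_1$. Let $i$ be the largest index whose test is high, or $i=i_0$ if there is none. Put $j=h-i$.

Consider the pairs $(a_p,b_q)$ with $p\le i$ and $q>j$. If $i=i_0$, then $i=0$ or $j=n$, so there are none. Otherwise $(a_i,b_{j+1})$ is high, and Lemma 2.1 labels them all high.

Consider the pairs with $p>i$ and $q\le j$. If $i=i_1$, then $i=m$ or $j=0$, so there are none. Otherwise $(a_{i+1},b_j)$ was tested and is low, and Lemma 2.1 labels them all low.

Two subproblems remain: $\{p\le i,\ q\le j\}$ and $\{p>i,\ q>j\}$. They involve disjoint sets of $h$ and $m+n-h$ players, so they can be solved in parallel. The recursion has depth at most $\lceil\log_2(m+n)\rceil\le L$. □

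### B.2. Proof of Lemma 2.3

Place the players of $U$ at distinct leaves of a complete binary tree of height $L$. Let $\theta_h=\tau+(L-h)\sigma$. Each node at height $h$ will output at most $k-1$ disjoint $\theta_h$-chains. These contain all players below the node that have not been put in a pool. A leaf outputs its player, if it has one.

A node at height $h\ge1$ receives at most $2k-2$ chains, which are $(\theta_h+\sigma)$-chains. It labels all ordered pairs of their players at level $\theta_h$. Within a chain, the labels follow from the order. Between chains, it schedules a round-robin tournament of the chains in fewer than $2k$ time slots, and applies Lemma 2.2 in both directions to each pair of chains. This takes at most $4kL$ steps.

Let $P$ be the transitive closure of the pairs labelled high. It is contained in $\succ_{\theta_h}$, so it is a strict partial order. Two players incomparable in $P$ are labelled low in both directions. Their gap is therefore at most $\theta_h+\sigma\le\tau+L\sigma$.

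While $k$ remaining players are pairwise incomparable in $P$, remove them as a pool. By Dilworth's theorem, the rest can be partitioned into at most $k-1$ chains of $P$, and these are $\theta_h$-chains. Both operations reduce to bipartite matching and require no games.

Nodes of equal height involve disjoint players, so they work in parallel. The total is at most $4kL^2$ steps, and the root has $\theta_L=\tau$. □

### B.3. Proof of Lemma 2.4

Create one *search* for each player $x$, each chain, and each of the two directions $(x,\cdot)$ and $(\cdot,x)$. There are at most $2JN$ searches. A member $v\ne x$ of the chain is *open* for a search if $v$ is not busy and the search has not yet labelled its pair with $v$.

The procedure has $L$ stages. In a stage, we first go through the searches one by one, without playing any game. A search that has open members books a test between $x$ and a median open member. As soon as a player has been booked as a median $\Lambda$ times, counting all stages, it becomes busy. Bookings already made are kept.

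We then run all the tests booked in the stage. A player appears in at most $2J$ of them as the owner of a search, and in at most $\Lambda$ as a median. So the stage takes at most $2(2J+\Lambda)\le4\Lambda$ steps.

By Lemma 2.1, a test labels the median and all open members on one side of it. A search with $n$ open members when it books is thus left with at most $\lfloor n/2\rfloor$. Initially $n\le N-1<2^L$, so no member is open after $L$ stages. This proves the second claim.

There are at most $2JNL$ bookings in total, and each busy player accounts for $\Lambda$ of them. This proves the first claim. □

### B.4. Proof of Lemma 3.5

Fix a ranking as in Assumption 1.1. Whenever a pair is measured, we lower its entry to $\varphi(|\hat\varepsilon|+\sigma/2)$. By (1) and the Lipschitz property, every measured pair then satisfies $c\le\hat c\le c+\alpha$.

**Pools.** Run COVER$([N],w,2\sigma)$. Gaps inside a pool are at most $(L+2)\sigma=\alpha$, and hence so are costs. Give every pool the price $\alpha$, and lower $\hat c$ to $\alpha$ inside it.

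**Approximate positions.** Run LOCATE on the chains at level $\sigma$, with $J=w$ and $\Lambda=2w^2L$. At most $N/w$ players become busy. Let $V$ be the set of non-busy chain members. So far we have used $O(w^2L^2)$ steps.

For any player $x$, let $n(x)$ count the $v\in V$ for which LOCATE labels $(v,x)$ high. Let $r(x)$ count the $v\in V$ ranked above $x$. We claim that

$$n(x)\le r(x)\le n(x)+w-1.\tag{4}$$

A high label implies that $v$ is above $x$, which gives the first inequality. If $v\succ_{2\sigma}v'$ are both above $x$, then SST gives $\varepsilon(v,x)>2\sigma$, so $(v,x)$ cannot be low. Each chain therefore has at most one member of $V$ that is above $x$ and labelled low. This gives the second inequality.

**Blocks.** Put $j(x)=\lfloor n(x)/w\rfloor$. The nonempty sets $B_j=\{v\in V:j(v)=j\}$ are called *blocks*. By (4),

$$j(x)\,w\le r(x)<(j(x)+2)\,w .$$

Hence $j(y)\ge j(x)+2$ implies that $x$ is above $y$. Since $r$ is injective on $V$, each block has at most $2w$ players. There are at most $|V|/w+1$ blocks.

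Measure all pairs inside each block, in $O(w)$ steps. Let $\pi(B)$ be the largest entry of $\hat c$ inside $B$ at this point, or 0 if $|B|=1$. Every non-busy player $x$ now has a price $\pi(x)$, that of its pool or block.

Say that a block $B_{j'}$ *separates* two indices if $j'$ lies between them, at distance at least 2 from each. If $B'$ separates $j(x)$ and $j(y)$, then all of $B'$ is ranked between $x$ and $y$. By SST, $c(x,y)$ is at least the cost of any pair inside $B'$. Therefore

$$c(x,y)\ge\pi(B')-\alpha.\tag{5}$$

**Few blocks are visible.** A block $B_j$ is *visible* from a non-busy player $x$ if $\pi(B_j)\ge\pi(x)$ and no block $B'$ separating $j(x)$ and $j$ satisfies

$$\pi(B')\ge\frac{\pi(x)+\pi(B_j)}2-\alpha.\tag{6}$$

Fix $x$. Classify the blocks with $\pi(B)\ge\pi(x)$ according to which of the intervals $[0,2\alpha]$, $(2\alpha,4\alpha]$, $(4\alpha,8\alpha],\dots$ contains $\pi(B)-\pi(x)$. There are at most $H=\lceil\log_2(2/\alpha)\rceil$ classes. Any two blocks $B'$ and $B_j$ of the same class satisfy (6).

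Within a class, let $j'$ be the smallest block index that is at least $j(x)+2$. No block of that class with index at least $j'+2$ is visible. The symmetric statement holds for indices at most $j(x)-2$. Adding the three indices within distance 1 of $j(x)$, at most $4H+3$ blocks are visible from $x$. They contain at most $D=2w(4H+3)$ players.

Call $v\in V$ *crowded* if its block is visible from more than $wD$ players. By double counting, at most $N/w$ players are crowded. Measure every pair $\{x,v\}$ such that $v$ is not crowded and lies in a block visible from $x$. These pairs form a graph of degree at most $D+wD$, so this takes $O(w^2H)$ steps.

**The summary.** The groups are the pools, the blocks with their crowded players removed, and one singleton for each busy or crowded player. Pools and blocks keep their prices. The number of groups is at most

$$\frac{N-|V|}w+\Big(\frac{|V|}w+1\Big)+\frac{2N}w=\frac{3N}w+1,$$

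and (a) holds.

For (b), take distinct players $x$ and $v$, neither busy nor crowded, with $\pi(x)\le\pi(v)$. There are three cases.

- If $v$ is in a pool, the average of the two prices is at most $\alpha$.
- If $v$ is in a block visible from $x$, the pair was measured, so $\hat c(x,v)\le c(x,v)+\alpha$.
- Otherwise some block separating $j(x)$ and $j(v)$ satisfies (6). Then (5) gives $\frac12(\pi(x)+\pi(v))\le c(x,v)+2\alpha$. □

### B.5. Proof of Theorem 3.7

We use the standard change-of-measure argument (Auer et al., 2002) in the following form.

**Lemma B.1.** *Fix an instance and a set $E$ of $q$ pairs. For $e\in E$, let $\mathbb P_e$ refer to an instance obtained by changing only the win probability of $e$, by at most $\Delta$, to a value in $[\frac14,\frac34]$. Suppose that a procedure plays a bounded number of games, at most $n$ of them on pairs of $E$, and then names at most $\nu$ pairs of $E$. Then*

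$$\frac1q\sum_{e\in E}\mathbb P_e(e\text{ is named})\le\frac\nu q+2\Delta\sqrt{\frac nq}.$$

*Proof.* Let $\mathbb P_0$ refer to the unchanged instance, and let $n_e$ count the games played on $e$. The chain rule and the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give $\mathrm{KL}(\mathbb P_0,\mathbb P_e)\le8\Delta^2\,\mathbb E_0n_e$. By Pinsker's inequality,

$$\mathbb P_e(e\text{ is named})\le\mathbb P_0(e\text{ is named})+2\Delta\sqrt{\mathbb E_0n_e}.$$

Average over $e$ and use the concavity of the square root. □

**Common layout.** Given $k\le N/2$, form $m=\lfloor N/(2k)\rfloor\ge N/(4k)$ *divisions*. Each has an upper half $A$ and a lower half $B$, with $k$ players in each half. The remaining players form a set $Z$ of even size. Earlier divisions are ranked above later ones, $A$ is above $B$ within a division, and $Z$ comes last. Every nonzero gap favours the higher player.

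Some randomly chosen *hidden pairs* have their gap reduced by $\Delta$. This reduces their cost by an amount $\kappa$. For the threshold cost we always take $\Delta=2\gamma$, and the constructions give $\kappa=1$. For the linear cost, $\kappa=\Delta$.

In each family below we show that the algorithm fails with probability at least $1/3$ on the random instance if $T$ is too small. It then fails with at least that probability on some fixed instance.

**Family I (SST).** Let $k\ge3$ be odd. Take $g=\varepsilon^*$ for the threshold cost and $g=0$ for the linear cost. Gaps are 0 inside each half and inside $Z$. Each division independently has one hidden pair, uniform in $A\times B$, with gap $g$. All other pairs have gap $g+\Delta$, and we call them *bad*.

Rank the two hidden players of a division last in $A$ and first in $B$. A pair that is not bad then either lies inside a half or $Z$, or consists of adjacent players. So SST holds. For the threshold cost, the instance has margin $\gamma$.

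Bad pairs cost $\kappa$ and all others cost 0. Since $k-1$ and $|Z|$ are even, $C^*=0$. If a perfect matching misses the hidden pair of a division, each of the two odd halves has a player in a bad pair. Its cost is therefore at least $\kappa$ times the number of hidden pairs it misses.

Fix a division and condition on the other hidden pairs. Apply Lemma B.1 with $E=A\times B$, $q=k^2$, $n=kT$ and $\nu=k$, naming the pairs of the output. If $T\le k/(144\Delta^2)$, the hidden pair is found with probability at most $\frac13+\frac16=\frac12$. By Markov's inequality, with probability at least $1/3$ the output misses more than $m/4$ hidden pairs. Its excess cost is then greater than $\kappa N/(16k)$.

For the threshold cost, let $k$ be the largest odd integer not exceeding $\min\{1/(16\eta),N/2\}$. For the linear cost, take $k=3$ and $\Delta=48\eta$. In both cases the excess is greater than $\eta N$, which proves the two SST bounds.

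**Family II (MST, linear cost).** Assume $k\Delta\le1/8$. In each division write $A=\{a_1,\dots,a_k\}$, with $a_k$ ranked highest. Set $d(a_i,b)=i\Delta$ for every $b$ in the lower half of the same division. Gaps are 0 inside each lower half and inside $Z$, and all other gaps are $1/4$. Each $b\in B$ then independently draws a uniform hidden partner in the upper half of its division, and that gap is reduced by $\Delta$.

To check MST, let $u\succ_0v\succ_0z$. If $z$ is outside the division of $u$, then $\varepsilon(u,z)=1/4$, the largest value that occurs. Otherwise all three players are in one division, and $u,v\in A$. If $z\in A$, again $\varepsilon(u,z)=1/4$. If $z\in B$, then $\varepsilon(u,z)\ge\varepsilon(v,z)$, because $d(a_i,z)$ is still nondecreasing in $i$ after the reduction.

**Family III (WST).** Take a single division, with $k=N/2$, and a fixed ranking. All gaps equal $g+\Delta$, where $g=\varepsilon^*$ for the threshold cost and $g=1/8$ for the linear cost. Hidden pairs are drawn as in Family II and have gap $g>0$. So WST holds, and for the threshold cost the instance has margin $\gamma$.

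**Analysis of Families II and III.** In Family II, set $y(a_i)=i\Delta$, and $y=0$ for all other players. In Family III, set $y\equiv\varphi(g+\Delta)/2$. Before the reductions, every pair satisfies $c(u,v)\ge y(u)+y(v)$. Equality holds on $A\times B$ within a division, and inside $Z$.

Let $Y=\sum_uy(u)$. If the output contains $F$ hidden pairs, it costs at least $Y-\kappa F$. Let $G$ be the number of players drawn as a hidden partner at least once. There are $G$ disjoint hidden pairs. They extend to a perfect matching that pairs $A$ with $B$ in each division and pairs $Z$ internally. So $C^*\le Y-\kappa G$, and the excess cost is at least $\kappa(G-F)$.

We have $\mathbb EG\ge(1-1/e)\,mk$. To bound $F$, fix $b$ and condition on all other hidden partners. Apply Lemma B.1 with $E=A\times\{b\}$, $q=k$, $n=T$ and $\nu=1$. If $k\ge16$ and $T\le k/(1024\Delta^2)$, summing over $b$ gives $\mathbb EF\le mk/8$.

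Hence $\mathbb E(G-F)\ge mk/2$, while $G-F\le mk$ always. It follows that $G-F>mk/4\ge N/16$ with probability at least $1/3$. The excess cost is then greater than $\kappa N/16$.

For the threshold cost, this exceeds $\eta N$. For the linear cost, take $\Delta=16\eta$. Family III gives both WST bounds. Family II with $k=\lfloor\min\{1/(128\eta),N/2\}\rfloor\ge16$ gives the MST bound. □

### B.6. Proof of the lower bound in Theorem 3.8

Use Family I with the threshold cost and an odd $k\in[5,N/2]$. Let

$$T'=\min\big\{T,\ \lfloor k^2/(512\gamma^2)\rfloor\big\}.$$

Since $\gamma\le1/8$, we have $T'\geq1$ and $T'=\Omega(\min\{T,k^2/\gamma^2\})$.

During the first $T'$ rounds, charge $1/2$ to a division each time one of its players is in a bad pair. Since $C^*=0$, the regret is at least the sum of the charges. A division is charged at least 1 in every round that misses its hidden pair. Its total charge is also at least the number of non-hidden games played in $E=A\times B$.

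Fix a division and condition on the other hidden pairs. Simulate the algorithm game by game for $T'$ rounds, but stop just before the $(2T'+1)$-th game in $E$. Name the pairs of $E$ that were played more than $T'/2$ times. There are at most four of them.

Suppose the division's charge in the full run is below $T'/2$. Then its hidden pair is played more than $T'/2$ times, and at most $3T'/2$ games are played in $E$. So the simulation does not stop early, and it names the hidden pair. By Lemma B.1, this has probability at most

$$\frac4{k^2}+\frac{4\gamma\sqrt{2T'}}k\le\frac14+\frac14=\frac12 .$$

Each division therefore has expected charge at least $T'/4$, and

$$\mathbb ER_T\ge\frac{mT'}4=\Omega\Big(N\min\Big\{\frac Tk,\ \frac k{\gamma^2}\Big\}\Big).$$

Choose $k$ to be an odd integer in $[5,N/2]$ closest to $\gamma\sqrt T$. The bound becomes $\Omega(NT)$ if $\gamma\sqrt T\le5$, $\Omega(N^2/\gamma^2)$ if $\gamma\sqrt T\ge N/2$, and $\Omega(N\sqrt T/\gamma)$ in between. □
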